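# On Identifiability of Causal Effects from Small Experiments under Finite-State Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of conditional causal effects $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ from experiments that record all observed variables, when the hidden causes of the treatments have at most $k$ joint states. Without such a bound, do-calculus is complete for this problem, and the joint effect of $n$ treatments may require an experiment on all $n$ of them.

We prove that if the treatment mechanisms are strictly positive given the hidden state, then experiments on at most $2k-2$ treatments at a time determine every such effect, for every $n$ and every graph whose hidden nodes have no parents. No proxy, rank or genericity condition is needed. The same bound holds for a $k$-state hidden Markov chain that responds to past treatments, provided its transition matrices are invertible and the observed mechanisms are strictly positive.

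For graphs with a single hidden root and strictly positive mechanisms, we prove a converse: experiments on at most $k-2$ variables identify nothing beyond do-calculus. Both constants are optimal. Finally, in both model classes, $2^{O(k)}n\log n$ random experiments determine all $2^n$ experiments on the treatments with high probability, and $\Omega(2^{k/2}n)$ can be necessary when $2\le k\le n$.

## 1 Introduction

A causal effect is identifiable if any two models that agree on the available distributions also agree on the effect. For a single observational distribution, complete algorithms were given by Shpitser and Pearl [2006a,b] and Huang and Valtorta [2006]. Lee et al. [2019] and Kivva et al. [2022] allowed a collection of experiments as input (gID). Kivva et al. [2023] settled the version with conditional queries (c-gID) under positivity. In all these problems do-calculus is complete. Completeness fails when the inputs record different variables [Kivva et al., 2026].

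The completeness proofs are free to choose the domains of the hidden variables. In the models of Kivva et al. [2023], a hidden variable receives one coordinate for each c-forest that contains it, and there can be one forest per input. Its domain may therefore be exponential in the number of experiments. This raises a practical question. If confounding comes from a few latent classes, such as disease subtypes or prescribing styles, which experiments are still needed?

Earlier work on finite confounders mostly recovers the hidden structure from observational data. It relies on proxies with rank conditions [Kuroki and Pearl, 2014, Miao et al., 2018, Tennenholtz et al., 2020], on generic parameters [Allman et al., 2015], or on non-degenerate mixtures [Gordon et al., 2023, Saha et al., 2026]. Chen and Darwiche [2025] study state constraints with observational input. Joint effects have also been obtained from single-variable experiments, under additivity assumptions [Saengkyongam and Silva, 2020, Kekić et al., 2025].

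We show that an upper bound $k$ on the number of hidden states, together with positivity given the hidden state, changes the answer to the c-gID problem. The necessary size of an experiment is then bounded in terms of $k$ alone (Theorem 1). For a single hidden root, we locate the transition from "only what do-calculus gives" to "everything" between sizes $k-2$ and $2k-2$, and both ends are sharp (Theorem 2). For fixed $k$, the number of experiments needed to predict all joint interventions on $n$ treatments falls from $2^n$ to nearly linear in $n$ (Theorem 3). The identification results hold at every model of the class, including those at which the hidden structure cannot be recovered.

The main observation is that, at a fixed realization, the interventional probabilities are a product of small invertible matrices, with one factor selected by each decision to intervene or not. We then use a linear version of an argument of Braverman et al. [2014] for regular branching programs. Statements of the same kind appear in Agrawal et al. [2015] for algebraic branching programs and in Chen and Moitra [2019] for mixtures of product distributions. Our formula has the observable-operator form used by Hsu et al. [2012], and exact identification through a possibly singular linear system also occurs in Kivva et al. [2026]. As in Kivva et al. [2022, 2023], the models in our general lower bound differ only in the law of one hidden variable.

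## 2 Preliminaries

### 2.1 Notation and definitions

Bold capitals denote sets of variables and bold lower-case letters their realizations. All domains are finite. We write $\mathbf x[\mathbf B]$ for the restriction of $\mathbf x$ to $\mathbf B$.

**Causal model.** Let $\mathcal G$ be a DAG over observed variables $\mathbf V$ and hidden variables $\mathbf U$. A model assigns a *mechanism* $P(w\mid pa(W))$ to each node $W$. For $\mathbf A\subseteq\mathbf V$, the distribution of $\mathbf A$ under an intervention on all other observed variables is

$$Q[\mathbf A](\mathbf v)=\sum_{\mathbf u}\ \prod_{W\in\mathbf A\cup\mathbf U}P(w\mid pa(W)).\tag{1}$$

Let $\mathbb M(\mathcal G)$ be the set of models with $P(\mathbf v)>0$ for all $\mathbf v$. In such a model, $Q[\mathbf A](\mathbf v)\ge P(\mathbf v)>0$.

**Experiments.** The *experiment on* $\mathbf B$ is $Q[\mathbf V\setminus\mathbf B]$, and its *size* is $|\mathbf B|$. The experiment of size zero is $P(\mathbf V)$.

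Order the observed variables as $V_1,\dots,V_N$, with ancestors first, and let $\mathbf V_j=\{V_1,\dots,V_j\}$. For $\mathbf B\subseteq\mathbf V_j$, summing out the later variables gives

$$Q[\mathbf V_j\setminus\mathbf B]=\sum_{\mathbf V\setminus\mathbf V_j}Q[\mathbf V\setminus\mathbf B].\tag{2}$$

### 2.2 Conditional generalized identifiability (c-gID)

**Definition 1.** Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ be disjoint. The effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is *identifiable* from a collection of experiments in a class of models if any two models of the class that have the same observed domains and agree on these experiments also agree on the effect, for all $\mathbf x,\mathbf y,\mathbf z$. When the class is $\mathbb M(\mathcal G)$, the effect is called *c-gID*.

Kivva et al. [2023] proved that an effect is c-gID exactly when do-calculus derives it from the inputs.

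**Example.** The *star graph* $\mathcal G_n^\star$ has edges $X_i\to Y$ for $i=1,\dots,n$, and one hidden root that is a parent of all $n+1$ observed variables. Here $P_{\mathbf x}(y)$ is not c-gID even from the experiments on all proper subsets of $\mathbf X=\{X_1,\dots,X_n\}$. This also follows from the proof of Theorem 3(b).

### 2.3 Identifiability under bounded confounding

**Definition 2.** A model in $\mathbb M(\mathcal G)$ is *$k$-bounded on* $\mathbf X$ if it is of one of the following types.

- **Static.** The hidden variables have no parents. The hidden parents of $\mathbf X$ take at most $k$ joint values, and the mechanisms of the variables in $\mathbf X$ are strictly positive. The other hidden variables are unrestricted.
- **Dynamic.** The hidden variables form a chain $U_1,\dots,U_N$ on a common set of at most $k$ states. Each $V_t$ has a strictly positive mechanism $P(v_t\mid v_1,\dots,v_{t-1},u_t)$. Each transition matrix $\Gamma_t=[P(u_{t+1}\mid u_t,v_1,\dots,v_t)]_{u_t,u_{t+1}}$ is invertible, for all $v_1,\dots,v_t$.

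In the dynamic type, treatments may change the hidden state. Invertibility holds, for example, if the chain always keeps its state with probability greater than $1/2$.

If $\mathcal G$ has a single hidden node and that node is a root, we write $\mathbb M_k(\mathcal G)$ for the models in which it has at most $k$ states and all observed mechanisms are strictly positive. These models are $k$-bounded on every set.

## 3 Main results

Throughout, $n=|\mathbf X|$. Two models that are compared have the same graph and the same observed domains.

**Theorem 1.** *If two models are $k$-bounded on $\mathbf X$ and agree on the experiment on every $\mathbf B\subseteq\mathbf X$ with $|\mathbf B|\le 2k-2$, then they agree on the experiment on every $\mathbf B\subseteq\mathbf X$. In particular, they agree on every effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.*

The next theorem shows that the order of this bound is forced in every graph with one hidden root, and for every query that do-calculus does not identify.

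**Theorem 2.** *Let $\mathcal G$ have a single hidden node, which is a root. Let the inputs be all experiments of size at most $r$.*

1. *If $r\ge 2k-2$, every conditional causal effect is identifiable in $\mathbb M_k(\mathcal G)$.*
2. *If $r\le k-2$, a conditional causal effect is identifiable in $\mathbb M_k(\mathcal G)$ if and only if it is c-gID.*
3. *For every $k\ge2$, the conclusion of part 1 fails for some graph when $r=2k-3$, and that of part 2 fails for some graph when $r=k-1$.*

Theorem 1 uses up to $n^{O(k)}$ experiments. Far fewer suffice if they may be larger.

**Theorem 3.** *There is an absolute constant $c$ such that the following hold.*

*(a) Let $n\ge2$, $0<\theta\le1/2$ and $0<\delta<1$. Draw $\mathbf B_1,\dots,\mathbf B_m\subseteq\mathbf X$ independently, including each treatment independently with probability $\theta$, where*

$$m\ \ge\ c\,\theta^{-(2k-1)}\Big(k^2n\log(n/\theta^{k})+\log(1/\delta)\Big).$$

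*With probability at least $1-\delta$, the following holds simultaneously for all graphs and domains: any two models that are $k$-bounded on $\mathbf X$ and agree on these $m$ experiments agree on the experiment on every subset of $\mathbf X$.*

*(b) Suppose a family of experiments on subsets of $\mathbf X$ determines all $2^n$ such experiments in $\mathbb M_k(\mathcal G_n^\star)$. If $2\le k\le n$, it has at least $2^{\lfloor k/2\rfloor-2}\,n$ members. If $k\ge n+1$, it has all $2^n$.*

| Confounding | Experiment size needed | Number of experiments needed |
|---|---|---|
| Unrestricted (c-gID) | $n$ | $2^n$ |
| $k$-bounded, $2\le k\le n$ | $\min(n,\,2k-2)$ | between $\Omega(2^{k/2}n)$ and $2^{O(k)}n\log n$ |

*Table 1: Worst-case requirements for identifying all joint interventions on $n$ treatments. Size and number are minimized separately.*

With experiments of size $2k-1$, the effect has a closed form. Below, $\dagger$ denotes the Moore–Penrose inverse, and $X_1,\dots,X_n$ are listed in causal order.

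> **Algorithm 1.** Input: $\mathbf x,\mathbf y,\mathbf z$, the bound $k$, and the experiments on at most $2k-1$ treatments.
>
> 1. Let $\mathcal I_t$ and $\mathcal J_t$ consist of the subsets of size at most $k-1$ of $\{1,\dots,t\}$ and of $\{t+1,\dots,n\}$, respectively.
> 2. For each $\mathbf v$ consistent with $\mathbf x$ and $\mathbf z$, write $f(I)=Q[\mathbf V\setminus\{X_i:i\in I\}](\mathbf v)$ and form
> $$H_t=[f(I\cup J)]_{I\in\mathcal I_t,\,J\in\mathcal J_t},\qquad G_t=[f(I\cup\{t\}\cup J)]_{I\in\mathcal I_{t-1},\,J\in\mathcal J_t}.$$
> 3. Set $q(\mathbf v)=G_1H_1^\dagger G_2H_2^\dagger\cdots H_{n-1}^\dagger G_n$.
> 4. Return the sum of $q(\mathbf v)$ over those $\mathbf v$ that are also consistent with $\mathbf y$, divided by the sum over all $\mathbf v$ of step 2.

**Proposition 1.** *In every model that is $k$-bounded on $\mathbf X$, Algorithm 1 returns $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.*

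In the static case, identification is also stable near models whose hidden states are almost indistinguishable.

**Proposition 2.** *Let two static models be $k$-bounded on $\mathbf X$, with all mechanisms of $\mathbf X$ at least $\epsilon$. Then*

$$\|P^{1}_{\mathbf x}-P^{2}_{\mathbf x}\|_1\ \le\ (3k/\epsilon)^n\max_{\mathbf B\subseteq\mathbf X,\ |\mathbf B|\le2k-1}\|P^{1}_{\mathbf x[\mathbf B]}-P^{2}_{\mathbf x[\mathbf B]}\|_1 .$$

**Remark 1.** Fix the graph, the observed domains, $k$ and $\epsilon$, and take $\nu$ samples from each distribution on the right. Choose a model of this class whose largest $\ell_1$ distance from the empirical distributions is within $\nu^{-1/2}$ of the infimum. By the triangle inequality and Proposition 2, it estimates $P_{\mathbf x}$ with expected error $O(\nu^{-1/2})$, uniformly over the class.

Both propositions are proved in Appendix A. Appendix B shows that the positivity and invertibility conditions of Definition 2 cannot be dropped. It also shows that hidden cardinality matters in the exact setting of Kivva et al. [2023].

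## 4 Proof of Theorem 1

We encode $\mathbf B\subseteq\mathbf X$ by its indicator vector $\beta$.

**Lemma 1.** *Let $\alpha\ne0$ be a row vector, and let $M_t^0,M_t^1$ be invertible matrices for $t=1,\dots,j$. Let $F$ be the span of the vectors $\alpha M_1^{\beta_1}\cdots M_j^{\beta_j}$ over $\beta\in\{0,1\}^j$. There is a set $J$ of at most $\dim F-1$ positions with the following property. However the bits outside $J$ are fixed, the vectors obtained by varying the bits in $J$ span $F$. No position with $M_t^0=M_t^1$ lies in $J$.*

*Proof.* Put $F_0=\mathbb R\alpha$ and $F_t=F_{t-1}M_t^0+F_{t-1}M_t^1$, so that $F_j=F$. Both summands have dimension $\dim F_{t-1}$, so $\dim F_t$ is nondecreasing. Let $J$ be the set of positions where it increases. Then $|J|\le\dim F-1$, and $t\notin J$ whenever $M_t^0=M_t^1$.

For $t\notin J$, each of the two summands already equals $F_t$. By induction on $t$, the products of length $t$ that respect the fixed bits span $F_t$. ∎

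**Lemma 2.** *Fix a model that is $k$-bounded on $\mathbf X$ and a realization $\mathbf v$. There are a row vector $\alpha\neq0$, invertible $k\times k$ matrices $M_t^0,M_t^1$, and column vectors $\omega_0,\dots,\omega_N\neq0$ such that, for all $j$ and all $\mathbf B\subseteq\mathbf X$,*

$$Q[\mathbf V_j\setminus\mathbf B](\mathbf v)=\alpha M_1^{\beta_1}\cdots M_j^{\beta_j}\,\omega_j.\tag{3}$$

*Moreover, $M_t^0=M_t^1$ when $V_t\notin\mathbf X$.*

*Proof.* **Static type.** Index the coordinates by the joint values $u$ of the hidden parents of $\mathbf X$, and let $u'$ range over the values of the other hidden variables. Take $\alpha=(1,\dots,1)$.

For $V_t\in\mathbf X$, let $M_t^0$ be diagonal with entries $P(v_t\mid pa(V_t))$ evaluated at $(\mathbf v,u)$, and let $M_t^1=I$. For $V_t\notin\mathbf X$, let both matrices be $I$. Set

$$\omega_j(u)=\sum_{u'}P(u,u')\prod_{V_t\in\mathbf V_j\setminus\mathbf X}P(v_t\mid pa(V_t)).$$

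**Dynamic type.** Let $\alpha$ be the law of $U_1$, let $\omega_j$ be the all-ones vector, and put $\Gamma_N=I$. Let $D_t$ be diagonal with entries $P(v_t\mid v_1,\dots,v_{t-1},u_t)$. Take $M_t^0=D_t\Gamma_t$. Take $M_t^1=\Gamma_t$ if $V_t\in\mathbf X$, and $M_t^1=M_t^0$ otherwise.

In both cases (3) is a rewriting of (1), and the matrices are invertible by Definition 2. The left side of (3) is positive, so $\omega_j\ne0$. If there are fewer than $k$ states, pad the matrices with identity blocks and the vectors with zeros. ∎

Given two such models, concatenate their vectors $\alpha$, place their matrices in diagonal blocks, and stack the first model's $\omega_j$ on the negative of the second's. Their difference then has the same form, in dimension $2k$:

$$\Delta_j(\beta):=Q^{1}[\mathbf V_j\setminus\mathbf B](\mathbf v)-Q^{2}[\mathbf V_j\setminus\mathbf B](\mathbf v)=\tilde\alpha\tilde M_1^{\beta_1}\cdots\tilde M_j^{\beta_j}\,\tilde\omega_j.\tag{4}$$

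**Proof of Theorem 1.** Fix $\mathbf v$. We show that $\Delta_j\equiv0$ by induction on $j$. For $j=0$, both terms equal one. Suppose $\Delta_{j-1}\equiv0$.

*First case: $V_j\in\mathbf B$.* Then $\mathbf V_j\setminus\mathbf B=\mathbf V_{j-1}\setminus\mathbf B$, and the difference is zero.

*Second case: $V_j\notin\mathbf B$.* Let $F\subseteq\mathbb R^{2k}$ be the span of the vectors $\tilde\alpha\tilde M_1^{\beta_1}\cdots\tilde M_{j-1}^{\beta_{j-1}}$. By the induction hypothesis, the nonzero vector $\tilde\omega_{j-1}$ annihilates $F$. Hence $\dim F\le2k-1$.

Apply Lemma 1 and set the bits outside $J$ to zero. It follows that $F$ is spanned by vectors belonging to sets of at most $2k-2$ treatments in $\mathbf V_{j-1}$. For these sets, $\Delta_j=0$ by the hypothesis of the theorem and (2). So $\tilde M_j^0\tilde\omega_j$ annihilates a spanning set of $F$, and hence all of $F$. This gives $\Delta_j(\beta)=0$ whenever $\beta_j=0$.

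The case $j=N$ proves the first assertion. The second follows because $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is a conditional of the positive distribution $Q[\mathbf V\setminus\mathbf X]$. ∎

For a given value $\mathbf x$, the proof uses only the arm $do(\mathbf B=\mathbf x[\mathbf B])$ of each experiment.

## 5 Proof of Theorem 2

Part 1 is a special case of Theorem 1. For part 2, we associate a set $\mathbf R\subseteq\mathbf X$ with the query. We show that the query is c-gID if $|\mathbf R|\le r$, and that otherwise it is not identifiable with $r+2$ hidden states.

Let $\mathbf C$ be the set of children of the hidden variable $U$. Let $\mathbf S_0$ consist of $\mathbf Y\cup\mathbf Z$ and its observed ancestors in the graph with $\mathbf X$ deleted. Define an undirected graph $\mathcal H$ on $\mathbf S_0$ by joining $W$ and $W'$ when

- $W\to W'$ is an edge of $\mathcal G$ and $W\notin\mathbf Z$, or
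- both $W$ and $W'$ lie in $\mathbf C$.

Let $\mathbf S$ be the union of the components of $\mathcal H$ that meet $\mathbf Y$.

Summing out non-ancestors gives $P_{\mathbf x}(\mathbf y,\mathbf z)=\sum_{\mathbf S_0\setminus(\mathbf Y\cup\mathbf Z)}Q[\mathbf S_0]$. The set $\mathbf C\cap\mathbf S_0$ lies in one component of $\mathcal H$, so $Q[\mathbf S_0]=Q[\mathbf S]\,Q[\mathbf S_0\setminus\mathbf S]$. The two factors share no variable outside $\mathbf X\cup\mathbf Z$, and the second does not involve $\mathbf Y$. Therefore

$$P_{\mathbf x}(\mathbf y\mid\mathbf z)=\frac{\Psi(\mathbf y)}{\sum_{\mathbf y'}\Psi(\mathbf y')},\qquad\Psi(\mathbf y):=\sum_{\mathbf S\setminus(\mathbf Y\cup\mathbf Z)}Q[\mathbf S].\tag{5}$$

Put $\mathbf D=\mathbf S\cap\mathbf C$, and let $\mathbf R$ be the set of nodes in $\mathbf X\cap\mathbf C$ that have a child in $\mathbf D$. Every parent of $\mathbf D$ that lies in $\mathbf C$ belongs to $\mathbf D\cup\mathbf R$. Indeed, if it is not in $\mathbf X$, then it is in $\mathbf S_0$ and is joined to $\mathbf D$ in $\mathcal H$.

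### 5.1 Sufficiency

Suppose $|\mathbf R|\le r$, and consider any model in $\mathbb M(\mathcal G)$. The mechanisms of the observed nodes outside $\mathbf C$ are positive conditionals of $P(\mathbf V)$. Dividing the input $Q[\mathbf V\setminus\mathbf R]$ by them gives $Q[\mathbf C\setminus\mathbf R]$.

No node of $\mathbf C\setminus(\mathbf R\cup\mathbf D)$ is a parent of $\mathbf D$. Summing these nodes out in reverse causal order therefore gives $Q[\mathbf D]$. Multiplying by the mechanisms of $\mathbf S\setminus\mathbf C$ gives $Q[\mathbf S]$. By (5), the query is c-gID.

### 5.2 Necessity

Suppose $|\mathbf R|>r$. Choose $\mathbf R'\subseteq\mathbf R$ with $r+1$ elements, and assign each of them to one of its children in $\mathbf D$. Let $\mathbf T$ be the set of children used, and put $\tau=|\mathbf T|$, so that $1\le\tau\le r+1$.

Fix a shortest path in $\mathcal H$ from $\mathbf D$ to $\mathbf Y$. Call its endpoints $E\in\mathbf D$ and $Y^*\in\mathbf Y$; they may coincide.

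**Lemma 3.** *Let $s=r+2+|\mathbf T\cup\{E\}|$. There are two models in $\mathbb M_{\lceil s/2\rceil}(\mathcal G)$ that agree on all experiments of size at most $r$ and disagree on $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.*

*Proof.* **I: The hidden variable.** Let $\ell=r+1$ if $E\in\mathbf T$, and $\ell=r+2$ otherwise. Then $s=\ell+\tau+1$. For $\lambda\in\{1,\dots,s\}$ put

$$c_\lambda=\frac{\lambda^{\ell}}{\prod_{\lambda'\ne\lambda}(\lambda-\lambda')}.$$

The sum $\sum_\lambda c_\lambda\lambda^i$ is the divided difference of $\lambda^{\ell+i}$ on $s$ points. It is zero for $-\ell\le i\le\tau-1$, and one for $i=\tau$.

The numbers $c_\lambda$ alternate in sign and sum to zero. Normalize their positive and negative parts to obtain two laws for $U=\lambda$, each with at most $\lceil s/2\rceil$ states. The moments of these laws agree in orders $-\ell,\dots,\tau-1$ and differ by some $\gamma\ne0$ in order $\tau$. The two models will differ only in this law.

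**II: The observed mechanisms.** Nodes of $\mathbf S$ take values in $\{0,1,2\}$, and all other observed nodes are binary. Each node of $\mathbf R'$ equals $1$ with probability $1/(2\lambda)$. The remaining nodes outside $\mathbf S$ are uniform.

For $W\in\mathbf S$, let $\mathbf F_W$ consist of $W$ and its parents in $\mathbf S$. Let $a_W$ be a real function of $\mathbf F_W$ that sums to one over $w$. For $W\in\mathbf T\cup\{E\}$, let $g_W$ be a real function of $\mathbf F_W$ that sums to zero over $w$. Define

$$P(w\mid pa(W))=\begin{cases}a_W+\lambda\,\mu_W\,g_W,&W\in\mathbf T,\\ a_W+\lambda^{-1}g_W,&W=E\notin\mathbf T,\\ a_W,&\text{otherwise.}\end{cases}$$

Here $\mu_W=1$ if all nodes of $\mathbf R'$ assigned to $W$ equal $1$, and $\mu_W=0$ otherwise.

The tables $(a,g)$ range over an affine space. Those that give strictly positive mechanisms form a nonempty open subset of it, which contains the point with uniform $a$ and $g=0$.

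**III: The inputs agree.** Let $|\mathbf B|\le r$. For fixed $\mathbf v$, the product of the mechanisms of $\mathbf V\setminus\mathbf B$ is a Laurent polynomial in $\lambda$, with exponents between $-\ell$ and $\tau$.

A term of exponent $\tau$ needs the factor $\lambda\mu_Wg_W$ from every $W\in\mathbf T$. This forces all nodes of $\mathbf R'$ to equal $1$. At least one of them lies outside $\mathbf B$, and it then contributes exactly $1/(2\lambda)$. So the exponent $\tau$ does not occur, and the two models give the same $Q[\mathbf V\setminus\mathbf B]$.

**IV: The queries differ.** Take $\mathbf x$ to be all ones and $\mathbf z$ all zeros. Since $\mathbf R'\cap\mathbf S=\emptyset$, the same expansion applied to $Q[\mathbf S]$ gives

$$\Psi^1-\Psi^2=\gamma\,\Psi^*,\qquad\Psi^*(\mathbf y):=\sum_{\mathbf S\setminus(\mathbf Y\cup\mathbf Z)}\ \prod_{W\in\mathbf T}g_W\prod_{W\in\mathbf S\setminus\mathbf T}a_W .$$

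Let $\mathbf y^0$ be all zeros, and let $\mathbf y^1$ differ from it only by $Y^*=1$. By (5), the models disagree on the query whenever

$$\Phi:=\Psi^2(\mathbf y^0)\,\Psi^*(\mathbf y^1)-\Psi^2(\mathbf y^1)\,\Psi^*(\mathbf y^0)\ne0 .$$

Now $\Phi$ is a polynomial in $(a,g)$. It suffices to find one point of the affine space where $\Phi\ne0$, with entries of any sign. Then $\Phi$ cannot vanish on the whole open set of positive mechanisms.

By minimality, the chosen path meets $\mathbf C$ only at $E$ and meets $\mathbf Y$ only at $Y^*$. So each of its edges comes from a directed edge whose tail is outside $\mathbf Z$. Let $\mathbf L$ consist of these tails and $Y^*$.

Let $\mathbf s^0$ be the all-zero realization of $\mathbf S$, and let $\mathbf s^1$ equal $1$ on $\mathbf L$ and $0$ elsewhere. These two realizations differ on $\mathbf F_E$, because either $E=Y^*$ or $\mathbf F_E$ contains the tail of the first edge. For $w\in\{0,1\}$, choose the tables as follows.

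- Every $a_W$, and every $g_W$ with $W\ne E$, is the indicator that $\mathbf F_W$ agrees with $\mathbf s^0$ or with $\mathbf s^1$.
- $g_E$ is the indicator that $\mathbf F_E$ agrees with $\mathbf s^0$.

The entries at $w=2$ are then determined by the required sums.

We claim that only $\mathbf s^i$ can contribute to $\Psi^2(\mathbf y^i)$ and $\Psi^*(\mathbf y^i)$. Suppose first that a summed variable equals $2$, and take the last such variable in causal order. It lies outside $\mathbf Y\cup\mathbf Z$, so it has a child in $\mathbf S$. That child has value $0$ or $1$, and its factor vanishes.

In any remaining nonzero term, the variables outside $\mathbf L$ are zero. The tails of two consecutive path edges both lie in $\mathbf F_W$, where $W$ is their common endpoint, and the last tail lies in $\mathbf F_{Y^*}$. Hence all variables of $\mathbf L$ take the value of $Y^*$. This proves the claim.

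Write $\mathbb E$ for expectation under the second law of $\lambda$.

- If $E\in\mathbf T$, then $\Psi^*(\mathbf y^0)=1$ and $\Psi^*(\mathbf y^1)=0$. So $\Phi=-\mathbb E[(1+\lambda)^{\tau-1}]\ne0$.
- If $E\notin\mathbf T$, then $\Psi^*(\mathbf y^0)=\Psi^*(\mathbf y^1)=1$. So $\Phi=\mathbb E[\lambda^{-1}(1+\lambda)^{\tau}]\ne0$. ∎

Since $|\mathbf T\cup\{E\}|\le r+2$, we have $\lceil s/2\rceil\le r+2$. Thus, when $r\le k-2$ and $|\mathbf R|>r$, the query is not identifiable in $\mathbb M_k(\mathcal G)$. Since $\mathbb M_k(\mathcal G)\subseteq\mathbb M(\mathcal G)$, Section 5.1 now shows that both properties in part 2 are equivalent to $|\mathbf R|\le r$.

### 5.3 Optimality of the constants

**The case $r=2k-3$.** Take the query $P_{\mathbf x}(y)$ in $\mathcal G_n^\star$ with $n\ge2k-2$. Then $\mathbf R=\mathbf X$, $\mathbf T=\{Y\}$ and $E=Y$, so $s=2k$. By Lemma 3, the query is not identifiable in $\mathbb M_k(\mathcal G_n^\star)$. For $n<2k-2$, the same argument applies with $r=n-1$, which gives the size listed in Table 1.

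**The case $r=k-1$.** We use an inference rule that follows from Lemma 1.

**Lemma 4.** *Let $\mathbf A,\mathbf K\subseteq\mathbf V$ be disjoint, with $|\mathbf K|=2k$. If two models in $\mathbb M_k(\mathcal G)$ agree on $Q[\mathbf A\cup\mathbf K']$ for all $\mathbf K'\subseteq\mathbf K$ with at most one exception, then there is no exception.*

*Proof.* At a fixed $\mathbf v$, the difference has the form $\sum_{u=1}^{2k}c_u\prod_{W\in\mathbf K'}p_W(u)$ with all $p_W(u)>0$. Apply Lemma 1 with diagonal matrices. It gives $|J|\le2k-1$, so the cube of subsets of $\mathbf K$ splits into at least two subcubes with free coordinates $J$. If the difference is not identically zero, it is nonzero somewhere on each of them. That would be two exceptions. ∎

Take the graph with edges $X_i\to Y_i$ for $i=1,\dots,n$, where $n\ge k$, and let $U$ be a parent of every observed node. For the query $P_{\mathbf x}(y_1,\dots,y_n)$ we have $|\mathbf R|=n>k-1$. By Lemma 3, it is not c-gID from experiments of size at most $k-1$.

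Now let two models in $\mathbb M_k(\mathcal G)$ agree on these experiments. Call an index $i$ *cut* by $\mathbf A$ if $Y_i\in\mathbf A$ and $X_i\notin\mathbf A$. We show that the models agree on every $Q[\mathbf A]$, by induction on the number of cut indices.

If at most $k-1$ indices are cut, $Q[\mathbf A]$ is a marginal of the experiment on the corresponding $X_i$. Otherwise choose $k$ cut indices, and let $\mathbf K$ consist of their $2k$ nodes. Every other set that agrees with $\mathbf A$ outside $\mathbf K$ has fewer cut indices. Lemma 4, applied to $\mathbf A\setminus\mathbf K$ and $\mathbf K$, completes the induction.

Taking $\mathbf A=\{Y_1,\dots,Y_n\}$ shows that the query is identifiable. This completes the proof of Theorem 2. ∎

## 6 Proof of Theorem 3

### 6.1 Random experiments

We use two published bounds.

- **Zero patterns** [Rónyai et al., 2001]. A list of $L$ polynomials of degree at most $e$ in $d$ variables has at most $\binom{Le+d}{d}\le(Le+1)^d$ patterns of vanishing and non-vanishing.
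- **Double sampling** [Blumer et al., 1989]. Suppose a family of subsets of a finite probability space has at most $\Pi$ distinct traces on any $2m$ points, and $m\ge8/\rho$. The probability that $m$ independent points all miss some member of measure greater than $\rho$ is at most $2\Pi\,2^{-\rho m/2}$.

Let $\mathcal F$ be the set of functions $\beta\mapsto\alpha M_1^{\beta_1}\cdots M_n^{\beta_n}\omega$ on $\{0,1\}^n$ with invertible $2k\times2k$ matrices. In (4) with $j=N$, absorb the matrices of the non-treatment positions into their neighbours. This shows that $\Delta_N\in\mathcal F$, for every graph, every pair of $k$-bounded models and every $\mathbf v$. So it suffices that no nonzero member of $\mathcal F$ vanishes at all the sampled points.

By Lemma 1, a nonzero $f\in\mathcal F$ has a set $J$ with $|J|\le2k-1$ such that $f$ is nonzero somewhere on every subcube with free coordinates $J$. Conditioning on the bits outside $J$ shows that the support of $f$ has probability at least $\theta^{2k-1}$. Put $\rho=\theta^{2k-1}/2$.

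Each value $f(\beta)$ is a polynomial of degree $n+2$ in $d=8nk^2+4k$ parameters. The two bounds above show that the failure probability is at most

$$2\,\big(2m(n+2)+1\big)^{d}\,2^{-\rho m/2}.$$

This is at most $\delta$ once $m\ge c'\rho^{-1}\big(d\log(nd/\rho)+\log(1/\delta)\big)$, for an absolute constant $c'$. Since $\log(nd/\rho)=O(\log(n/\theta^k))$, part (a) follows.

### 6.2 Lower bound

An *exponential sum with $k$ terms* is a function $g(\beta)=\sum_{u=1}^kc_ue^{\langle a_u,\beta\rangle}$ on $\{0,1\}^n$, with real $c_u$ and $a_u\in\mathbb R^n$.

**Lemma 5.** *For every exponential sum $g$ with $k$ terms, there are two models in $\mathbb M_k(\mathcal G_n^\star)$ that agree on the experiment on $\mathbf B\subseteq\mathbf X$ if and only if $g(\beta)=0$.*

*Proof.* Let $U$ be uniform on $\{1,\dots,k\}$, and let the observed variables be binary. For small $\eta>0$, put

$$P(X_i=1\mid u)=\eta e^{-a_{u,i}},\qquad P(Y=1\mid\mathbf x,u)=\tfrac12\pm\eta\,c_ue^{\langle a_u,\mathbf 1\rangle}\,\mathbb 1[\mathbf x=\mathbf 1],$$

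with one sign for each model. By (1), the two values of $Q[\mathbf V\setminus\mathbf B]$ coincide when $\mathbf x\ne\mathbf 1$. When $\mathbf x=\mathbf 1$, they differ by $\pm(2/k)\,\eta^{\,n-|\mathbf B|+1}g(\beta)$. ∎

For $\pi\in\{0,1\}^h$, let $d_\pi(\beta)$ be the Hamming distance from $\pi$ to the first $h$ bits of $\beta$. It is an affine function of $\beta$. Hence

$$g_\pi(\beta)=\prod_{i=1}^h\big(2^{d_\pi(\beta)}-2^i\big)$$

is an exponential sum with $h+1$ terms. It is nonzero exactly when $\beta$ begins with $\pi$. Taking $h=n$ in Lemma 5 shows that no experiment can be omitted when $k\ge n+1$.

Now let $2\le k\le n$ and $h=\lfloor k/2\rfloor-1$. Suppose the family has fewer than $2^h(n-h+1)$ members. Then some $\pi$ is the beginning of at most $n-h$ of them. The remaining bits $\beta'\in\{0,1\}^{n-h}$ of these members lie on an affine hyperplane $\langle a,\beta'\rangle=b$ with $a\ne0$.

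The function $g_\pi(\beta)\,(e^{\langle a,\beta'\rangle}-e^b)$ has at most $2(h+1)\le k$ terms and vanishes on the whole family. It is not identically zero, because no hyperplane contains the cube. By Lemma 5, the family does not determine all experiments. Since $n-h+1\ge n/2$, part (b) follows. ∎

## 7 Conclusion

Under $k$-bounded confounding, experiments on at most $2k-2$ treatments determine all joint and conditional effects of those treatments. For fixed $k$, nearly linearly many random experiments do the same. With one hidden root and strictly positive mechanisms, do-calculus remains complete when the inputs are all experiments of size at most $k-2$.

Three questions remain open. For sizes between $k-1$ and $2k-3$, the answer depends on the graph, and we have no exact criterion. We also have no complete criterion for an arbitrary collection of experiments. Finally, the bounds of Theorem 3 differ by a factor $\log n$ and in the base of the exponential in $k$.

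## A Technical proofs

### A.1 Proof of Proposition 1

Fix $\mathbf v$. By Lemma 2, after absorbing the non-treatment positions, $f(\beta)=\alpha M_1^{\beta_1}\cdots M_n^{\beta_n}\omega$, with invertible $k\times k$ matrices and nonzero $\alpha,\omega$.

Let $L_t$ have as rows the prefix products $\alpha M_1^{\beta_1}\cdots M_t^{\beta_t}$ indexed by $\mathcal I_t$. Let $R_t$ have as columns the suffix products $M_{t+1}^{\beta_{t+1}}\cdots M_n^{\beta_n}\omega$ indexed by $\mathcal J_t$. By Lemma 1 and its transpose, these rows span all prefix products and these columns span all suffix products.

We have $H_t=L_tR_t$ and $G_t=L_{t-1}M_t^1R_t$. With $\Lambda_t=R_tH_t^\dagger L_t$, it follows that

$$q(\mathbf v)=\alpha M_1^1\Lambda_1M_2^1\Lambda_2\cdots\Lambda_{n-1}M_n^1\omega .$$

The identity $H_tH_t^\dagger H_t=H_t$ reads $L_t\Lambda_tR_t=L_tR_t$. Hence $a\Lambda_tb=ab$ whenever $a$ is in the span of the prefix products and $b$ is in the span of the suffix products.

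Delete $\Lambda_1,\Lambda_2,\dots$ in this order. At step $t$, the part to the left is a prefix product. The part to the right is a combination of the columns of $M_{t+1}^1R_{t+1}$, which are suffix products. So no deletion changes the value, and $q(\mathbf v)=Q[\mathbf V\setminus\mathbf X](\mathbf v)$. Step 4 conditions this distribution on $\mathbf z$. ∎

### A.2 Proof of Proposition 2

Fix $\mathbf v$ consistent with $\mathbf x$. In the static case, (4) with $j=N$ can be written as

$$\Delta(\mathbf B)=\sum_{u=1}^{2k}c_u\prod_{X\in\mathbf B}z_X(u).$$

Here $z_X(u)\in[1,1/\epsilon]$ is the reciprocal of the mechanism of $X$ at $\mathbf v$, in the model and hidden state indexed by $u$.

If $|\mathbf B|\ge2k$, choose distinct $X_{(1)},\dots,X_{(2k)}\in\mathbf B$. For every $u$, the factor with $i=u$ shows that

$$\prod_{i=1}^{2k}\big(z_{X_{(i)}}(u)-z_{X_{(i)}}(i)\big)=0 .$$

Multiply by $c_u$ and by $z_X(u)$ for the remaining $X\in\mathbf B$. Expanding and summing over $u$ gives

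$$|\Delta(\mathbf B)|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,2k\}}\epsilon^{-|I|}\,\big|\Delta(\mathbf B\setminus\{X_{(i)}:i\in I\})\big| .$$

Let $e(\mathbf B)$ be the sum of $|\Delta(\mathbf B)|$ over all $\mathbf v$ consistent with $\mathbf x$. It satisfies the same inequality.

Let $\delta$ be the maximum in the proposition. We claim that $e(\mathbf B)\le(3k/\epsilon)^{|\mathbf B|}\delta$. For $|\mathbf B|\le2k-1$, this holds because $e(\mathbf B)\le\delta$. For larger sets it follows by induction, since

$$\sum_{I\ne\emptyset}(3k)^{-|I|}=\big(1+\tfrac1{3k}\big)^{2k}-1\le e^{2/3}-1<1 .$$

Taking $\mathbf B=\mathbf X$ proves the proposition. ∎

## B On the assumptions

### B.1 Positivity given the hidden state

The condition $P(\mathbf v)>0$ cannot replace the positivity in Definition 2. In $\mathcal G_n^\star$, let $U$ be a fair bit. If $U=0$, the treatments are independent fair bits. If $U=1$, they are all zero. Take two strictly positive mechanisms for $Y$ that differ only at $(\mathbf x,u)=(\mathbf 1,1)$.

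Both models have $P(\mathbf v)>0$, and they disagree on $P_{\mathbf 1}(y)$. In any experiment on a proper subset of $\mathbf X$, the event $(\mathbf X,U)=(\mathbf 1,1)$ has probability zero. So the models agree on all these experiments, although $k=2$.

### B.2 Invertible transitions

Let the observed variables be binary $X_1,\dots,X_n$ and $Y\in\{\pm1\}$. Let the hidden state be $U_t=(s_t,w_t)\in\{\pm1\}^2$, where the $w_t$ are independent and equal $+1$ with probability $2/3$.

- $X_t=1$ with probability $1/3$ if $w_t=+1$, and with probability $2/3$ otherwise.
- If $X_t=1$, then $s_{t+1}=s_tw_t$. Otherwise $s_{t+1}$ is a fresh uniform sign.
- $Y=s_{n+1}$ with probability $2/3$.

The two models start from $s_1=+1$ and $s_1=-1$. If $X_t$ is not intervened on and equals $1$, then $w_t$ is conditionally uniform. Hence, in every experiment on a proper subset of $\mathbf X$, the outcome $Y$ is uniform given $\mathbf X$, and the models agree.

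Under $do(\mathbf X=\mathbf 1)$, the mean of $s_{n+1}$ is $\pm3^{-n}$, so the models disagree. Thus Theorem 1 fails for four hidden states if singular transitions are allowed.

### B.3 Semi-Markovian graphs

Kivva et al. [2023] work with hidden roots that have exactly two children, and they assume only $P(\mathbf v)>0$. Even in that setting, the hidden domains in a completeness proof must grow with the number of inputs.

**Proposition 3.** *For every $k$, there are a semi-Markovian graph, $4k$ experiments and an effect that is not c-gID from them, but is identifiable among the models of $\mathbb M(\mathcal G)$ in which one specified hidden variable has at most $k$ states.*

*Proof.* The observed nodes are $T_1,\dots,T_{4k},W,X,Y$. The directed edges are $T_i\to X$, $W\to X$ and $X\to Y$. The bidirected edges are $Y\leftrightarrow T_i$, $T_i\leftrightarrow W$ and $W\leftrightarrow X$. The hidden variable $U$ of the last edge has at most $k$ states. The inputs are $Q[\mathbf A_i]$ with $\mathbf A_i=\{T_i,W,X,Y\}$.

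Each $\mathcal G[\mathbf A_i]$ is a $\{Y\}$-rooted c-forest strictly containing $\{Y\}$. So $Q[\{Y\}]=P_x(y)$ is not identifiable in any of these subgraphs [Shpitser and Pearl, 2006a]. The factor of a single c-component is gID only if it is identifiable from one input alone [Kivva et al., 2022, Theorem 1]. Hence $P_x(y)$ is not c-gID.

Fix $w,x,y$. In each model,

$$Q[\mathbf A_i](\mathbf t,w,x,y)=\sum_uP(x\mid\mathbf t,w,u)\,\xi_i(t_i)_u,\qquad\xi_i(t_i)_u:=P_x(u,w,t_i,y).$$

The nodes $W$ and $Y$ have no common hidden parent, so $\sum_{t_i}\xi_i(t_i)_u=P(u,w)P_x(y)$ for every $i$.

Consider two models that agree on the inputs. Stack $\xi_i(t_i)$ and its sum over all values of $Y$, for both models, into a vector $\zeta_i(t_i)\in\mathbb R^{4k}$. The sum $\zeta=\sum_{t_i}\zeta_i(t_i)$ does not depend on $i$.

Choose $t_1,t_2,\dots$ in turn. This is a linear analogue of the colorful selection of Bárány [1982]. As long as $\zeta$ is outside the span of the vectors chosen so far, some $\zeta_i(t_i)$ is also outside that span, and we choose it. After $4k$ steps, $\zeta=\sum_ib_i\zeta_i(t_i)$ for some reals $b_i$.

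At this $\mathbf t$, both models satisfy

$$\sum_ib_i\,Q[\mathbf A_i](\mathbf t,w,x,y)=Q[\{W,X\}](\mathbf t,w,x)\,P_x(y),$$

$$\sum_ib_i\sum_{y'}Q[\mathbf A_i](\mathbf t,w,x,y')=Q[\{W,X\}](\mathbf t,w,x)>0 .$$

The left sides are the same in the two models. Their ratio $P_x(y)$ is therefore the same as well. ∎
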